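\documentclass{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[sort]{cite}

\newtheorem{assume}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Local Unification of Control Lyapunov and Barrier Functions under Unconstrained Inputs: A Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural route to safe stabilization is to take a control Lyapunov function (CLF) and alter it only near the unsafe states. This paper determines when that is possible, for smooth control-affine systems that have unconstrained inputs and admit a CLF. We work in a chart where the Lie algebra of the input fields has constant rank $r$, with compact unsafe sets that enclose no holes within its leaves. We prove that every CLF can be turned into a nonsmooth control Lyapunov barrier function (NCLBF) for every such set, with the same decay rate and no change outside an arbitrarily thin buffer, if and only if $r\ge2$ and the drift transverse to the leaves obeys the weak maximum principle. No barrier function, compatibility condition or safe controllability is assumed. Under a rank condition, which mechanical systems satisfy, the criterion is a pointwise test on Lie brackets. We also find the critical decay rate of a given $C^1$ CLF with one minimum per leaf, extend the criterion to inputs acting through integrators, and give a closed-form NCLBF for a class of multi-input strict-feedback systems among disjoint balls.
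\end{abstract}

\section{Introduction}\label{sec:intro}

The controller of a safety-critical plant has to bring the state to an equilibrium and keep it out of the unsafe states on the way. Each half of this \textit{safe stabilization} problem has a standard certificate. A control Lyapunov function (CLF) yields a stabilizing feedback \cite{artstein,sontag}, and a control barrier function (CBF) yields an invariant safe set \cite{ames}. The difficulty is to combine them.

A smooth control Lyapunov barrier function \cite{romdlony} would do so, but none exists globally around a bounded unsafe set \cite{comment,mestres}. Recent existence theorems and constructions for smooth functions start from a CLF and a CBF that are compatible in a suitable sense \cite{quartz,wang}. Nonsmooth converse theorems \cite{clarkestern,meng} start from safe controllability and build a new function. They do not decide whether safe control is possible, and they do not retain a given CLF. Hybrid designs that retain a nominal controller are known for linear systems with isolated unsafe points \cite{bkz21} and for single integrators among ellipsoids \cite{berkane}.

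Building on complete CLFs \cite{bkz19}, Lan et al.\ \cite{lan} proposed the nonsmooth control Lyapunov barrier function (NCLBF) $V=\max(L,B)$, where $L=\|x\|^2$ and $B$ is a concave paraboloid centred in an unsafe ball. The appeal of this design is that it is local. The function $V$ equals the given CLF outside a buffer, so the nominal controller is kept there and unsafe sets can be treated separately. This particular $V$ cannot decrease everywhere, because $\nabla L$ and $\nabla B$ are opposite at the point of $\{L=B\}$ farthest from the origin. It leaves a basic question open: \textit{for which nonlinear systems can a CLF be made safe by some change confined to a thin buffer?}

This paper answers the question for smooth systems with unconstrained inputs. Where the Lie algebra of the input fields has constant rank $r$, there are coordinates $(y,z)$ in which the inputs move $z\in\R^r$ freely and $\dot y=a(y,z)$. We consider compact unsafe sets in such a chart whose slices $y=\mathrm{const}$ enclose no holes. The contributions are the following.
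\begin{itemize}
\item For a system that has a CLF, every CLF can be made safe for every such set, in every buffer and without loss of decay rate, exactly when $r\ge2$ and $z\mapsto a(y,z)$ obeys the weak maximum principle (Theorem~\ref{thm:main}). The underlying construction (Theorem~\ref{thm:construct}) gives a sufficient condition that needs no chart.
\item For one given $C^1$ CLF with a single minimum on each leaf $y=\mathrm{const}$, and $r\ge2$, we compute the critical rate that separates possibility from impossibility (Theorem~\ref{thm:rate}).
\item If $\partial a/\partial z$ is injective, the maximum principle is equivalent to a pointwise bracket test. For mechanical systems the test is that no unactuated component of the symmetric product is definite (Proposition~\ref{prop:test}, Corollary~\ref{cor:mech}).
\item The criterion extends to several disjoint sets, and to inputs acting through integrators, which covers position obstacles (Theorem~\ref{thm:multi}). For a strict-feedback class with at least two inputs and disjoint balls, we give an NCLBF in closed form (Theorem~\ref{thm:closed}).
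\end{itemize}

The proofs use several known ideas. Transporting the drift along the input flows is the reduction of singular optimal control \cite{agrachev}. Replacing a forbidden value of $z$ by values that surround it is the idea of convex integration \cite{gromov}. Covering a region by funnels around trajectories comes from \cite{ancona,tedrake}, and obtaining a feedback from a semiconcave function comes from \cite{clss,rifford}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:single} treats one unsafe set and Section~\ref{sec:multiple} treats several. Examples are given in Section~\ref{sec:example} and conclusions in Section~\ref{sec:conclusion}.

\textit{Notations:} We write $v\cdot w$ and $\|v\|$ for the Euclidean product and norm, and $\|v\wedge w\|^2=\|v\|^2\|w\|^2-(v\cdot w)^2$. The closure and boundary of $D$ are $\overline D$ and $\partial D$. The flow of a vector field $f$ is $e^{tf}$, and $[Z,f]=Df\,Z-DZ\,f$. Smooth means $C^\infty$.

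\section{Problem description and preliminaries}\label{sec:problem}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $g$ are smooth, $f(0)=0$, and the columns $g_1,\dots,g_m$ of $g$ are pointwise independent. A \textit{trajectory} is a solution with a piecewise constant input.

A function $V$ is \textit{locally semiconcave} if it is locally the sum of a concave function and a smooth one. Let $D^*V(x)$ be the set of limits of $\nabla V(x_k)$, where $x_k\to x$ and $V$ is differentiable at $x_k$. We use the following facts \cite[Ch.~2--3]{cannarsa}. Local semiconcavity is preserved by sums, finite minima and composition with nondecreasing $C^2$ functions. The set $D^*V(x)$ is nonempty, and the pairs $(x,p)$ with $p\in D^*V(x)$ and $x$ in a compact set form a compact set. For these pairs and $x'$ near $x$,
\begin{equation}\label{eq:sc}
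V(x')\le V(x)+p\cdot(x'-x)+C\|x'-x\|^2
\end{equation}
with a uniform constant $C$.

\begin{definition}\label{def:nclbf}
Let $\Omega\ni0$ be open and $\lambda>0$. A continuous function $V:\Omega\to[0,\infty)$ is an \textit{NCLBF on $\Omega$ with rate $\lambda$} if it vanishes exactly at $0$, has compact sublevel sets, is locally semiconcave on $\Omega\setminus\{0\}$, and satisfies
\begin{equation}\label{eq:dec}
g(x)^\top p=0\ \Longrightarrow\ p\cdot f(x)<-\lambda V(x)
\end{equation}
for all $x\in\Omega\setminus\{0\}$ and $p\in D^*V(x)$. A \textit{CLF} is an NCLBF on $\R^n$.
\end{definition}

Condition \eqref{eq:dec} involves only the limiting gradients, and not their convex hull as in \cite{lan}. This allows ridges at which trajectories separate. A classical smooth CLF acquires a rate after composition with a suitable increasing function.

\begin{lemma}\label{lem:feedback}
Let $V$ be an NCLBF on $\Omega$ with rate $\lambda$. For $x\ne0$ select any $p\in D^*V(x)$, put $A=p\cdot f+\lambda V$ and $B=g^\top p$, and set
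\begin{equation}\label{eq:sontag}
\kappa(x)=-\frac{A+\sqrt{A^2+\|B\|^4}}{\|B\|^2}\,B,
\end{equation}
with $\kappa=0$ if $B=0$ or $x=0$. Apply $\kappa$ by sample and hold, with a small enough period depending on $V(x)$. Then the solution from any $x(0)\in\Omega$ stays in $\Omega$ and satisfies
\begin{equation}\label{eq:decay}
V(x(t))\le e^{-\lambda t}V(x(0)),\qquad t\ge0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Formula \eqref{eq:sontag} is continuous in $(A,B)$ on $\{B\ne0\}\cup\{A<0\}$ \cite{sontag}, and gives $A+B\cdot\kappa=-\sqrt{A^2+\|B\|^4}<0$. On each compact shell $\{2^j\le V\le2^{j+1}\}$, $j\in\mathbb Z$, the input is therefore bounded and $A+B\cdot\kappa\le-c_j<0$. By \eqref{eq:sc}, holding $\kappa(x)$ from a point $x$ of the shell gives
\[
V(x(t))\le(1-\lambda t)V(x)-c_jt+C_jt^2\le e^{-\lambda t}V(x)
\]
for $t\le\tau_j$, where $\tau_j>0$ depends only on $j$. Use $\tau_j$ as the period. Sampling instants can then accumulate only when the state reaches the origin, where it remains.
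\end{IEEEproof}

\begin{definition}\label{def:unite}
A CLF $L$ with rate $\lambda$ can be \textit{united} with a compact set $O\not\ni0$ \textit{at rate $\lambda$} if, for every open $U\supset O$, there is an NCLBF on $\R^n\setminus O$ with rate $\lambda$ that equals $L$ outside $U$.
\end{definition}

In that case, by Lemma~\ref{lem:feedback}, every state outside $O$ is driven safely to the origin. Outside $\overline U$ the control law is the one computed from $L$. For initial states outside $U$, \eqref{eq:decay} gives a bound $\|x(t)\|\le\beta(\|x(0)\|,t)$ with $\beta\in\mathcal{KL}$, which is the goal set in \cite{lan}.

\begin{definition}\label{def:chart}
An \textit{adapted chart of rank $r$} is an open set $\mathcal X\subset\R^n$ with smooth coordinates $(y,z)$ that map it onto $\mathcal Y\times\R^r$, with $\mathcal Y\subset\R^{n-r}$ open, such that the Lie algebra generated by $g_1,\dots,g_m$ spans exactly the $z$-directions at each point. The sets $y=\mathrm{const}$ are its \textit{leaves}. A compact set $O\subset\mathcal X\setminus\{0\}$ is \textit{hole-free} if, for each $y$, the complement of the slice $O_y=\{z\mid(y,z)\in O\}$ has no bounded component.
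\end{definition}

By the Frobenius theorem, adapted charts exist near every point where the rank of the Lie algebra is locally constant. All of $\R^n$ is one if $g$ is constant ($r=m$) or bracket generating ($r=n$). Compact sets in $\mathcal X\setminus\{0\}$ with convex slices are hole-free, but no convexity or smoothness is required. In an adapted chart,
\begin{equation}\label{eq:a}
\dot y=a(y,z)
\end{equation}
does not involve $u$. We say that the chart satisfies the \textit{maximum principle} if
\begin{equation}\label{eq:MP}
\sup_{z\in D}p\cdot a(y,z)\le\max\Big\{0,\ \max_{z\in\partial D}p\cdot a(y,z)\Big\}
\end{equation}
for all $y\in\mathcal Y$, $p\in\R^{n-r}$ and nonempty bounded open $D\subset\R^r$.

\section{NCLBF design for a single unsafe set}\label{sec:single}

\subsection{Construction of NCLBF}

The construction raises $L$ near the unsafe set and then lowers it along selected trajectories.

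Let $\gamma:[0,T]\to\R^n\setminus\{0\}$, $T>0$, be a trajectory with right-continuous input $u(t)$. Let $\Lambda$ be a common Lipschitz constant of the fields $f+gu(t)$ on the unit neighbourhood of $\gamma$. For $b>0$, $\mu>\lambda$ and $\rho\in(0,1)$, put
\begin{equation}\label{eq:well}
\psi_t(x)=\frac{e^{\mu t}}{b}\Big(1-\frac{e^{2\Lambda(T-t)}}{\rho^2}\|x-\gamma(t)\|^2\Big).
\end{equation}
The \textit{well} along $\gamma$ is $\varphi=1/\max_t\psi_t$ where this maximum is positive, and $\varphi=\infty$ elsewhere. It is continuous with values in $(0,\infty]$, and $\varphi(\gamma(0))\le b$. If $\varphi(x)<\infty$, then
\begin{equation}\label{eq:welllow}
\|x-\gamma(t)\|<\rho\ \text{ and }\ \varphi(x)\ge be^{-\mu t}\ \text{ for some }t.
\end{equation}
We call $be^{-\mu T}$ the \textit{floor} of the well, and the ball of radius $\rho$ about $\gamma(T)$ its \textit{end ball}.

\begin{lemma}\label{lem:glue}
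Let $L$ be a CLF with rate $\lambda$, and let $V_0$ be positive and locally semiconcave on an open set $\Omega'\not\ni0$. Let $V$ be the minimum of $V_0$ and a family of wells, only finitely many of which have their floor below any given number. Suppose that $V_0=L$ near each point where $V=V_0$, and that $V$ is smaller than the floor of each well on its end ball. Then $V$ is locally semiconcave and satisfies \eqref{eq:dec} on $\Omega'$.
\end{lemma}
\begin{IEEEproof}
Since $V_0$ is locally bounded, only finitely many wells matter locally. The functions $\psi_t$ of a well have uniformly bounded Hessians, so $-\max_t\psi_t$ is semiconcave. Hence each well is locally semiconcave where it is finite, and so is $V$.

Let $p=\lim\nabla V(x_k)$ with $x_k\to x$. After passing to a subsequence, the same function attains the minimum at all $x_k$. If it is $V_0$, then $V$ touches $L$ from below at $x_k$. By \eqref{eq:sc}, $L$ is differentiable there with the same gradient. So $p\in D^*L(x)$ and $V(x)=L(x)$, which gives \eqref{eq:dec}.

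Otherwise $V(x_k)=1/\psi_{t_k}(x_k)$ for one fixed well, and $t_k<T$ by the hypothesis on end balls. Where $\psi_t>0$, the choice of $\Lambda$ gives
\[
\partial_t^+\psi_t+\nabla\psi_t\cdot(f+gu(t))\ge\mu\psi_t,
\]
where $\partial_t^+$ is the right derivative. At the maximizing time $t_k$ we have $\partial_t^+\psi_t(x_k)\le0$. Since $V$ touches $1/\psi_{t_k}$ from below at $x_k$, it follows that $\nabla V\cdot(f+gu(t_k))\le-\mu V$ at $x_k$. The input takes finitely many values, so $p\cdot(f(x)+g(x)u)\le-\mu V(x)$ for some $u$. This implies \eqref{eq:dec}.
\end{IEEEproof}

Let $\mathcal G$ be a family of smooth vector fields that contains $g_1,\dots,g_m$, and let $U$ be open. A \textit{transport in $U$ from $x$} is a finite composition $\Phi$ of forward or backward flows of fields in $\mathcal G$ such that the path traced from $x$ stays in $U$. It is a diffeomorphism near $x$, and it is also a transport in $U$ from all nearby points. The points $\Phi(x)$ form the \textit{plaque} of $U$ through $x$.

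The family $\mathcal G$ is \textit{fast} in $U$ if, for all such $x$ and $\Phi$, there are trajectories in $U$ from $x$ whose durations tend to $0$ and whose end points tend to $\Phi(x)$. The family $\{g_1,\dots,g_m\}$ is fast in every open set. Indeed, the input $u_i=\pm M$ applied for time $t/M$ approximates the flow of $\pm g_i$ for time $t$ as $M\to\infty$. We use this family everywhere except in Theorem~\ref{thm:multi}.

\begin{theorem}\label{thm:construct}
Let $L$ be a CLF with rate $\lambda$. Let $O$ be closed, let $U\supset O$ be open with $0\notin\overline U$, and let $\mathcal G$ be fast in $U\setminus O$. Suppose that
\begin{enumerate}
\item[(i)] for each plaque $P$ of $U$, the set $P\setminus O$ is nonempty and is a single plaque of $U\setminus O$;
\item[(ii)] if $x\in O$ minimizes $L$ on its plaque, there are $p\in D^*L(x)$ and a transport $\Phi$ in $U$ from $x$ with $\Phi(x)\notin O$ and
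\begin{equation}\label{eq:transport}
p\cdot D\Phi(x)^{-1}f(\Phi(x))<-\lambda L(x).
\end{equation}
\end{enumerate}
Then there is an NCLBF on $\R^n\setminus O$ with rate $\lambda$ that equals $L$ outside $U$.
\end{theorem}
\begin{IEEEproof}
The conclusion of (ii) also holds at a minimizer $x\notin O$, with $\Phi$ the identity. Indeed, $L$ has a local minimum at $x$ along the flow line of each $g_i$. So \eqref{eq:sc} forces $p\cdot g_i(x)=0$, and \eqref{eq:dec} applies.

Choose a closed neighbourhood $E\subset U$ of $O$, and a smooth $\chi:\R^n\to[0,1]$ that vanishes exactly on $O$ and equals $1$ outside $E$. Put $V_0=L/\chi$ on $\R^n\setminus O$. Its sublevel sets are compact. We construct $V_{j+1}$ as the minimum of $V_j$ and finitely many wells with floors above $j/2$, so that for all $j$:
\begin{enumerate}
\item[(a)] if $x\in E$ and $L(x)\le j$, then $V_j<L(x)$ at some point of the plaque of $x$ outside $O$;
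\item[(b)] if $x\in E\setminus O$ and $V_0(x)\le j$, then $V_j(x)<V_0(x)$.
\end{enumerate}
Both statements are vacuous for $j=0$. Assume them for $j$.

\textit{1) An auxiliary value function.} For $x\in U\setminus O$ let
\[
W(x)=\inf\ e^{\lambda T}\max\{V_j(\gamma(T)),\,j/2\},
\]
taken over trajectories $\gamma:[0,T]\to U\setminus O$ from $x$, with $T\ge0$. By continuous dependence on the initial state, $W$ is upper semicontinuous. Also $W(\gamma(0))\le e^{\lambda T}W(\gamma(T))$ along every such trajectory. Since $\mathcal G$ is fast, these two properties give $W(x)\le W(x')$ whenever $x$ and $x'$ share a plaque of $U\setminus O$. So $W$ is constant on these plaques.

By (i), $W$ extends to a function on $U$ that is constant on the plaques of $U$. The extension is upper semicontinuous, because near any $x$ it equals $W\circ\Phi$ for a transport with $\Phi(x)\notin O$. Taking $T=0$ and using (a) gives
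\begin{equation}\label{eq:Wlow}
W\le\max\{L,j/2\}\ \text{ on }(U\setminus E)\cup(E\cap\{L\le j\}).
\end{equation}

\textit{2) The inequality $W<L$ holds on $E\cap\{L\ge j\}$.} Suppose not. The points where it fails form a closed set, so we may choose one, $x$, with the least value of $L$. Then $L(x)>j/2$. By minimality and \eqref{eq:Wlow}, $W(x')\le\max\{L(x'),j/2\}$ for all $x'\in U$ with $L(x')<L(x)$.

If the plaque of $x$ contains such a point $x'$, then $W(x)=W(x')<L(x)$, a contradiction. Otherwise take $p$ and $\Phi$ from (ii), and put $x_t=\Phi^{-1}(e^{tf}\Phi(x))$. By \eqref{eq:sc} and \eqref{eq:transport}, $j/2<L(x_t)<e^{-\lambda t}L(x)$ for small $t>0$. The curve $e^{tf}\Phi(x)$ is a trajectory in $U\setminus O$, so
\[
W(x)\le e^{\lambda t}W(e^{tf}\Phi(x))=e^{\lambda t}W(x_t)\le e^{\lambda t}L(x_t)<L(x).
\]
This is again a contradiction.

\textit{3) Choice of the wells.} Let $x\in U\setminus O$ and $c>W(x)$. Take $b\in(W(x),c)$ and a trajectory from $x$ of cost less than $b$, prolonged slightly if $T=0$. Take $\mu$ close to $\lambda$ and then $\rho$ small. The resulting well is less than $c$ at $x$ and is infinite outside a compact subset of $U\setminus O$. Its floor exceeds $j/2$, and exceeds $V_j$ on its end ball.

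For $x\in E$ with $j\le L(x)\le j+1$, take a transport with $\Phi(x)\notin O$, and build such a well $\varphi$ at $\Phi(x)$ with $c=L(x)$. Step 2 allows this, and $\varphi\circ\Phi<L$ near $x$. For $x\in E\setminus O$ with $j\le V_0(x)\le j+1$, Step 2 and \eqref{eq:Wlow} give $W(x)<V_0(x)$. So some such well is below $V_0$ near $x$. Both sets of points $x$ are compact. Finitely many wells therefore give (a) and (b) for $j+1$.

\textit{4) Conclusion.} Let $V=\inf_jV_j$. It equals $L$ outside $U$. Each of its sublevel sets is a finite union of compact subsets of $\R^n\setminus O$, because the floors tend to infinity. By (b), $V=V_0$ only outside $E$, where $V_0=L$. Lemma~\ref{lem:glue} completes the proof.
\end{IEEEproof}

\subsection{Necessary and Sufficient Conditions}

Fix an adapted chart $\mathcal X$ of rank $r$. We first express the hypotheses of Theorem~\ref{thm:construct} in its coordinates.

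\begin{lemma}\label{lem:chart}
Let $r\ge2$, let $O$ be hole-free, and let $U\supset O$ be open with compact closure in $\mathcal X\setminus\{0\}$. Then (i) holds. If $x=(y,z)\in O$ minimizes $L$ on its plaque, each $p\in D^*L(x)$ has the form $(p_y,0)$. Condition (ii) then holds at $x$ provided that every bounded open $D\ni z$ has a boundary point $\bar z$ with
\begin{equation}\label{eq:zbar}
p_y\cdot a(y,\bar z)<-\lambda L(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the Chow--Rashevskii theorem \cite{agrachev}, the plaques of an open subset of $\mathcal X$ are the connected components of its slices. Let $N$ be a component of $U_y$ and put $K=O_y\cap N$. Both $K$ and $O_y\setminus K$ are compact, and $N\setminus K\ne\emptyset$.

The set $\R^r\setminus O_y$ is connected, because $r\ge2$ and $O$ is hole-free. Every component of $\R^r\setminus K$ meets it. Otherwise the boundary of that component would lie in both $K$ and $O_y\setminus K$, and so be empty, which is impossible for a nonempty bounded set. Hence $\R^r\setminus K$ is connected. The connected open sets $N$ and $\R^r\setminus K$ cover $\R^r$, and $H_1(\R^r)=0$. By the Mayer--Vietoris sequence, their intersection $N\setminus K$ is connected. This proves (i).

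At a minimizer $x$ with $z\in K$, \eqref{eq:sc} shows that the $z$-component of $p$ vanishes. Choose a bounded open $D$ with $K\subset D$ and $\overline D\subset N$. Then $\bar z\in N\setminus O_y$, and some transport $\Phi$ in $U$ takes $x$ to $(y,\bar z)$. Transports preserve $y$, so the $y$-component of $D\Phi(x)^{-1}f(\Phi(x))$ is $a(y,\bar z)$. Thus \eqref{eq:zbar} is \eqref{eq:transport}.
\end{IEEEproof}

For necessity we use thin plates that take a long time to cross. Fix $x^*=(y^*,z^*)$ and $w>0$, in one of two situations.
\begin{enumerate}
\item[(A)] $r\ge2$, the leaf of $x^*$ misses the origin, and $p\cdot a(y^*,z)<w$ on $\partial D$ for some $p\ne0$ and some bounded open $D\ni z^*$. Put $s=p\cdot(y-y^*)$, and let $K$ be the complement of the unbounded component of $\R^r\setminus\overline D$.
\item[(B)] $r=1$ and $x^*\ne0$. Put $s=z-z^*$ and $K=\{z^*\}$.
\end{enumerate}
In both cases $K^*=\{y^*\}\times K$ is hole-free, contains $x^*$ and lies in $\{s=0\}$. For a bounded open $N\supset K$ and $\delta,h>0$, let
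\begin{align*}
Q&=\{\|y-y^*\|\le2\delta,\ z\in\overline N\},\\
U&=\{\|y-y^*\|<2\delta,\ z\in N,\ 0<s<h\}.
\end{align*}

\begin{lemma}\label{lem:plate}
Let $\eta\in(0,\frac12)$. If $N$ and $\delta$ are small enough, and then $h$ is small enough, then $Q\subset\mathcal X\setminus\{0\}$ and there is a hole-free $O\subset U$ with the following property. Every trajectory in $Q\setminus O$ from $x^*$ to $\{s=h\}$ takes time at least $(1-2\eta)h/w$.
\end{lemma}
\begin{IEEEproof}
Let $S=\{\|y-y^*\|\le\delta,\ \eta h\le s\le(1-\eta)h\}$. Take $O=S\cap\{z\in K\}$ in case (A) and $O=S$ in case (B). The velocity $\dot y$ is bounded on $Q$ independently of the input. For small $h$, a faster trajectory would therefore keep $\|y-y^*\|\le\delta$, and would have to cross $S$. In case (B) this is impossible. In case (A) it would have $z\notin K$ while in $S$. Since $\partial K\subset\partial D$, for small $N$ and $\delta$ we have $\dot s=p\cdot a<w$ on $Q\cap\{z\notin K\}$. So the crossing alone would take time at least $(1-2\eta)h/w$.
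\end{IEEEproof}

Theorem~\ref{thm:main} is the main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:sys} has a CLF, and let $\mathcal X$ be an adapted chart of rank $r$. The following are equivalent.
\begin{enumerate}
\item[1)] Every CLF can be united, at each of its rates, with every hole-free set in $\mathcal X$.
\item[2)] $r\ge2$ and the maximum principle \eqref{eq:MP} holds.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume 2). Shrink the buffer so that Lemma~\ref{lem:chart} applies. At a minimizer $x=(y,z)$, \eqref{eq:dec} gives $-p_y\cdot a(y,z)>\lambda L(x)>0$. Applying \eqref{eq:MP} to $-p_y$ yields \eqref{eq:zbar}. Theorem~\ref{thm:construct} gives 1).

Conversely, assume that 1) holds and 2) fails. We build a CLF that forces the state to cross a plate too quickly.

\textit{1) A fast crossing.} If $r\ge2$, then \eqref{eq:MP} fails for an open set of values $y$, and so on a leaf that misses the origin. This gives situation (A) together with a number $w'$ such that $p\cdot a(x^*)>w'>w$. If $r=1$, take situation (B) and any $w'>w>0$. In both cases some constant input gives a trajectory $\gamma:[0,\tau]\to\mathcal X\setminus\{0\}$ from $x^*$ with $\dot s>w'$.

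Let $L_0$ be a CLF, and write its rate as $2\lambda$. By 1), we can unite it with $K^*$ in a buffer away from the origin. As $\gamma(\tau)\notin K^*$, Lemma~\ref{lem:feedback} prolongs $\gamma$ within a compact set disjoint from $K^*$, with $L_0(\gamma(t))\le Ce^{-2\lambda t}$. Choose $\mu\in(\lambda,2\lambda)$ and $\eta$ such that
\begin{equation}\label{eq:gap}
\frac{\mu}{\lambda w'}<\frac{1-2\eta}{w}.
\end{equation}
Take $Q,U,O$ from Lemma~\ref{lem:plate}, with $Q$ disjoint from $\gamma([\tau,\infty))$. Take $h$ so small that $t_h=h/w'<\tau$ and $\gamma([0,t_h])$ lies in the interior of $Q$. Then $\gamma(t)\notin Q_h:=Q\cap\{s\le h\}$ for $t\ge t_h$.

\textit{2) The CLF.} Choose $0<b<\min_QL_0$. Choose $T>\tau$ with $0<L_0(\gamma(T))<be^{-\mu T}$. Let $\varphi$ be the well along $\gamma|_{[0,T]}$ with parameters $b,\mu,\rho$, and put $L=\min(L_0,\varphi)$. For small $\rho$, this is a CLF with rate $\lambda$ by Lemma~\ref{lem:glue}.

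Let $F$ be the union of $\{L_0\le b\}$ and the closed $\rho$-neighbourhood of $\gamma([t_h,T])$. For small $\rho$, the compact set $F$ is disjoint from $Q_h$, and \eqref{eq:welllow} gives
\begin{equation}\label{eq:Lprops}
\{L\le b\}\subset Q\cup F,\qquad L\ge be^{-\mu t_h}\ \text{ on }Q_h.
\end{equation}

\textit{3) The contradiction.} By 1), there is an NCLBF $V$ on $\R^n\setminus O$ with rate $\lambda$ that equals $L$ outside $U$. Since $x^*\notin U$, the closed-loop solution from $x^*$ has $V(x(t))\le be^{-\lambda t}$. By \eqref{eq:Lprops} and $U\subset Q$, it stays in $Q\cup F$.

The solution tends to the origin, so $t^*=\inf\{t\mid x(t)\notin Q_h\}$ is finite. For $t$ near $t^*$ the solution is outside $F$, hence in $Q$, and therefore $s(x(t^*))=h$. Thus $x(t^*)\in Q_h\setminus U$, and
\[
be^{-\mu t_h}\le L(x(t^*))=V(x(t^*))\le be^{-\lambda t^*}.
\]
By \eqref{eq:gap}, $t^*<(1-2\eta)h/w$. This contradicts Lemma~\ref{lem:plate}.
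\end{IEEEproof}

When the maximum principle fails, a particular CLF may still be usable, perhaps at a lower rate. The next theorem finds that rate.

\begin{theorem}\label{thm:rate}
Let $r\ge2$, and let $L$ be a CLF with rate $\lambda$ that is $C^1$ on $\mathcal X\setminus\{0\}$. Suppose that on each leaf $L$ has exactly one local minimizer $x_y=(y,k(y))$, and that it is a global minimizer on the leaf. Put
\begin{equation}\label{eq:rate}
\lambda_*=\inf_{y,D}\ \max_{z\in\partial D}\frac{-\nabla_yL(x_y)\cdot a(y,z)}{L(x_y)},
\end{equation}
where $x_y\ne0$ and $D\ni k(y)$ is bounded and open. If $\lambda<\lambda_*$, then $L$ can be united at rate $\lambda$ with every hole-free set in $\mathcal X$. If $\lambda>\lambda_*$, there is a hole-free set with which it cannot.
\end{theorem}
\begin{IEEEproof}
A minimizer of $L$ on a plaque is one of the points $x_y$. So $\lambda<\lambda_*$ gives \eqref{eq:zbar}, and Lemma~\ref{lem:chart} and Theorem~\ref{thm:construct} apply.

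Let $\lambda>\lambda_*$. Then situation (A) holds for some $x^*=x_{y^*}$ and $w\in(0,\lambda)$, with $p=-\nabla_yL(x^*)/L(x^*)$. Here $p\ne0$ by \eqref{eq:dec}. Choose $\eta$ with $(1-\eta)(1-2\eta)\lambda>w$. Fix $N$ as in Lemma~\ref{lem:plate}, and let $M$ bound $\|a\|$ near $\{y^*\}\times\overline N$.

The point $z^*$ is the only minimizer of $L(y^*,\cdot)$ on $\overline N$. Hence $y\mapsto\min_{\overline N}\log L(y,\cdot)$ is differentiable at $y^*$ with gradient $-p$. For small $\delta$ we thus have, on $Q$,
\[
\log L\ge\log L(x^*)-s-\eta\lambda\|y-y^*\|/M,
\]
and $L>L(x^*)$ on $Q\cap\{z\in\partial N\}$.

Take $O$ and $U$ from Lemma~\ref{lem:plate}. Suppose that an NCLBF on $\R^n\setminus O$ with rate $\lambda$ equals $L$ outside $U$, and follow the closed loop from $x^*$. As long as the solution has stayed in $Q$, we have $\|y-y^*\|\le Mt$, so \eqref{eq:decay} gives
\begin{equation}\label{eq:out}
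x(t)\notin U\ \Longrightarrow\ s(x(t))\ge(1-\eta)\lambda t.
\end{equation}
For small $t>0$, the only way to have $x(t)\notin U$ is $s\le0$, which \eqref{eq:out} excludes. Let $t^*$ be the first positive time with $x(t^*)\notin U$. Then $0<(1-\eta)\lambda t^*\le s(x(t^*))\le h$. For small $h$ this gives $\|y(t^*)-y^*\|<2\delta$. Also $z(t^*)\notin\partial N$, because $L(x(t^*))<L(x^*)$. So $s(x(t^*))=h$ and
\[
t^*\le\frac{h}{(1-\eta)\lambda}<\frac{(1-2\eta)h}{w},
\]
which contradicts Lemma~\ref{lem:plate}.
\end{IEEEproof}

\subsection{Checking the Maximum Principle}

Let $Z_1,\dots,Z_r$ be a frame of the leaves. Call $p$ a \textit{Legendre covector} at $x$ if, at that point,
\[
p\cdot Z_i=p\cdot[Z_i,f]=0\ \ (1\le i\le r),\qquad p\cdot f>0,
\]
and the matrix $\big(p\cdot[Z_i,[Z_j,f]]\big)_{ij}$ is negative definite. When $r=m$, these are the conditions for a singular extremal of the minimum-time problem with the strengthened generalized Legendre condition \cite{agrachev}.

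\begin{proposition}\label{prop:test}
In an adapted chart the following hold.
\begin{enumerate}
\item[1)] If \eqref{eq:MP} holds, there is no Legendre covector.
\item[2)] The converse is true if the $2r$ fields $Z_i$, $[Z_i,f]$ are pointwise independent.
\item[3)] Condition \eqref{eq:MP} holds if $\sum A_{ij}\partial_{z_i}\partial_{z_j}a+\sum b_i\partial_{z_i}a=ca$ with continuous scalar coefficients, $(A_{ij})$ positive definite and $c\ge0$. In particular, it holds if $a$ is affine or harmonic in $z$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The $y$-components of $[Z_i,f]$ and $[Z_i,[Z_j,f]]$ are $Z_ia$ and $Z_iZ_ja$. So $(p,0)$ is a Legendre covector at $(y,z)$ exactly when $p\cdot a(y,\cdot)$ has a positive nondegenerate local maximum at $z$. This proves 1).

The hypothesis of 2) says that $J=\partial a/\partial z$ is injective. Suppose that \eqref{eq:MP} fails for $y,p,D$. For small $\varepsilon>0$, the function $p\cdot a+\varepsilon\|a\|^2/2$ attains its maximum over $\overline D$ at some $z_1\in D$ with $p\cdot a(y,z_1)>0$. Put $p'=p+\varepsilon a(y,z_1)$. At $z_1$, the function $p'\cdot a(y,\cdot)$ is positive and has zero gradient, and its Hessian is at most $-\varepsilon J^\top J$. So $(p',0)$ is a Legendre covector.

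Statement 3) is the weak maximum principle for elliptic equations \cite[Cor.~3.2]{gt}, applied to $p\cdot a(y,\cdot)$.
\end{IEEEproof}

As an application, let \eqref{eq:sys} be a mechanical system
\begin{equation}\label{eq:mech}
\ddot q+\Gamma(q)(\dot q,\dot q)=Y_0(q,\dot q)+\sum_{i=1}^m u_iY_i(q),
\end{equation}
with $q\in\R^{n/2}$, $\Gamma(q)$ symmetric bilinear and $Y_0$ affine in $\dot q$. Complete $Y_1,\dots,Y_m$ to a global frame, and let $z$ be the first $m$ components of $\dot q$ in it. This makes $\R^n$ an adapted chart of rank $m$. The symmetric product is
\[
\langle Y_i:Y_j\rangle=DY_j\,Y_i+DY_i\,Y_j+2\Gamma(Y_i,Y_j).
\]
Its definiteness also appears in the controllability theory of \cite{bullo}.

\begin{corollary}\label{cor:mech}
Suppose that \eqref{eq:mech} has a CLF and $m\ge2$. Statement 1) of Theorem~\ref{thm:main} holds if and only if there are no $q$ and $\pi\perp Y_1(q),\dots,Y_m(q)$ for which the matrix $\big(\pi\cdot\langle Y_i:Y_j\rangle(q)\big)_{ij}$ is definite.
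\end{corollary}
\begin{IEEEproof}
In the coordinates $(q,\dot q)$ we have $g_i=(0,Y_i)$, $[g_i,f]=(Y_i,\ast)$ and $[g_i,[g_j,f]]=(0,-\langle Y_i:Y_j\rangle)$. So Proposition~\ref{prop:test}, part 2), applies, and a Legendre covector $(p_q,\pi)$ gives a definite matrix. Conversely, let $\pi$ give a definite matrix, and choose its sign so that the matrix is positive definite. Since $\pi\ne0$, we can pick $\dot q$ outside the span of the $Y_i(q)$. The numbers $p_q\cdot Y_i$ and $p_q\cdot\dot q$ can then be prescribed freely, so as to make $(p_q,\pi)$ a Legendre covector.
\end{IEEEproof}

\section{Extension to multiple unsafe sets}\label{sec:multiple}

\subsection{Disjoint Sets and Higher Relative Degree}

Safety constraints often involve positions while the inputs are forces. To cover this, add $d\ge0$ integrators to \eqref{eq:sys}:
\begin{equation}\label{eq:ext}
\dot x=f(x)+g(x)\xi_1,\quad\dot\xi_1=\xi_2,\ \dots,\ \dot\xi_d=u.
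\end{equation}
For $d=0$ this means \eqref{eq:sys} itself. For $S\subset\R^n$ write $\widehat S=S\times\R^{md}$. Charts and hole-free sets still refer to \eqref{eq:sys}.

\begin{theorem}\label{thm:multi}
Let $O$ be a finite union of disjoint sets $O_i$, each hole-free in an adapted chart of rank at least $2$ that satisfies \eqref{eq:MP}. Let $L$ be a CLF of \eqref{eq:ext} with rate $\lambda$, and let $U\supset O$ be open. Then \eqref{eq:ext} has an NCLBF with rate $\lambda$ on the complement of $\widehat O$ that equals $L$ outside $\widehat U$.

Conversely, suppose that \eqref{eq:ext} has a CLF, and that this conclusion holds for all $L,\lambda,U$ and every hole-free $O$ in an adapted chart. Then the chart has rank at least $2$ and satisfies \eqref{eq:MP}.
\end{theorem}
\begin{IEEEproof}
Shrink $U$ to a union of disjoint neighbourhoods of the $O_i$, each as in Lemma~\ref{lem:chart}. Let $\mathcal G$ consist of the fields $(g_i,0)$ and the coordinate fields of $\xi$. For open $S\subset\R^n$, the plaques of $\widehat S$ are the sets $\widehat P$, where $P$ is a plaque of $S$.

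The family $\mathcal G$ is fast in $\widehat S$. To see this for $d\ge1$, take an input of \eqref{eq:sys} that approximates a given transport in short time. Approximate it in $L^1$ by a smooth function $\xi_1(t)$ with the required derivatives of orders $0,\dots,d-1$ at both ends. Then approximate $\xi_1^{(d)}$ by a piecewise constant input.

Condition (i) follows from Lemma~\ref{lem:chart}. At a minimizer of $L$ on a plaque, the $z$- and $\xi$-components of $p\in D^*L$ vanish. The $y$-component of the drift of \eqref{eq:ext} is still $a(y,z)$, so $p_y\cdot a(y,z)<-\lambda L$. By \eqref{eq:MP}, the set $D$ in the proof of Lemma~\ref{lem:chart} has a boundary point with the same inequality. Transports still preserve $y$, so (ii) holds. Theorem~\ref{thm:construct} applies to $\widehat O\subset\widehat U$.

For the converse, repeat the necessity part of Theorem~\ref{thm:main} with $K^*,Q,Q_h,U,O$ replaced by their cylinders. Start $\gamma$ over $x^*$, with $\xi_1$ equal to the constant input used there and the other $\xi_i$ zero. Lemma~\ref{lem:plate} concerns only the motion of $x$ and holds for arbitrary inputs. The cylinders are closed, the prolonged trajectory and $F$ still lie in compact sets, and $L_0$ has a positive minimum on $\widehat Q$ because its sublevel sets are compact. All three steps therefore apply as written.
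\end{IEEEproof}

\subsection{A Closed-Form NCLBF for Unsafe Balls}

If the CLF may be chosen with the unsafe sets in view, wells are not always needed. Consider
\begin{equation}\label{eq:sf}
\dot y=a_0(y)+a_1(y)z,\qquad\dot z=f_z(x)+G(x)u,
\end{equation}
with $x=(y,z)$, $z\in\R^m$, $m\ge2$ and $G(x)$ invertible.

\begin{assume}\label{as:sf}
There are a smooth map $k$ with $k(0)=0$, a smooth, positive definite and proper function $\ell$, and $\lambda>0$ such that $\theta(y):=-\nabla\ell\cdot(a_0+a_1k)-\lambda\ell>0$ for $y\ne0$.
\end{assume}

Let $O_i$ be finitely many closed balls with centres $x_i=(y_i,z_i)$ and radii $R_i>0$. Let $U_i$ be the concentric open balls of radii $R_i+\delta$, and suppose that their closures are disjoint and miss the origin. For gains $\gamma,\sigma,\varepsilon>0$ define
\begin{align}
k_\gamma&=k-\gamma a_1^\top\nabla\ell,\qquad L=\ell+\varepsilon\|z-k_\gamma\|^2,\nonumber\\
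h_i&=\|x-x_i\|^2-R_i^2-\delta^2/2+\sigma\|z-z_i\|\nonumber\\
&\qquad+\sigma\|(z-k_\gamma)\wedge(z-z_i)\|,\label{eq:h}\\
V&=L+\varepsilon\sum_i\beta(h_i),\quad\beta(h)=\frac{\max\{0,\delta^2/2-h\}^3}{h}.\label{eq:V}
\end{align}
The wedge term vanishes where the $z$-gradients of $L$ and $\|x-x_i\|^2$ are parallel. It places a ridge on the set where gradient cancellation would otherwise occur.

\begin{theorem}\label{thm:closed}
Under Assumption~\ref{as:sf}, choose $\gamma$ large enough, then $\sigma$ small enough, then $\varepsilon$ small enough. Then \eqref{eq:V} is an NCLBF of \eqref{eq:sf} with rate $\lambda$ on $\Omega=\{\min_ih_i>0\}$. The set $\Omega$ misses every $O_i$. It contains the complement of $\bigcup_iU_i$, and $V=L$ there.
\end{theorem}
\begin{IEEEproof}
We have $h_i>\delta^2/2$ outside $U_i$, and $h_i<0$ on $O_i$ for small $\sigma$. This gives the claims on $\Omega$, and $V$ is positive definite with compact sublevel sets. Writing the norms in \eqref{eq:h} as maxima over unit vectors shows that $-h_i$ is locally semiconcave. As $\beta$ is $C^2$ and nonincreasing, $V$ is locally semiconcave too.

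It remains to check \eqref{eq:dec} for $p\in D^*V(x)$ with $p_z=0$. Write
\[
\Theta:=\nabla\ell\cdot(a_0+a_1z)+\lambda\ell=-\theta-\gamma^{-1}(k_\gamma-k)\cdot(z-k).
\]
Outside the $U_i$, $p_z=0$ means $z=k_\gamma$. If $x\ne0$, then $y\ne0$ and $p\cdot f+\lambda V=\Theta<0$. Now let $x\in U_i$.

\textit{1) Location of the cancellations.} Put $\zeta=z-z_i$, $e=z_i-k_\gamma(y)$ and $t=-\beta'(h_i(x))/2\ge0$. We claim that $t<1/2$ and that $x$ lies in the compact set
\[
\mathcal Z_i=\{x\in\overline U_i\mid\operatorname{dist}(k_\gamma(y),[z_i,z])\le\sigma(R_i+\delta)\},
\]
where $[z_i,z]$ is the line segment. If $t=0$, then $z=k_\gamma$ and the claim holds. If $t>0$, then $p=\nabla L-2\varepsilon t\,v$, where $v$ is a limit of gradients of $h_i$, and
\[
v_z=(2\|\zeta\|+\sigma)\omega+\sigma\|e\|\nu
\]
for unit vectors $\omega,\nu$ with $\zeta=\|\zeta\|\omega$, $\nu\cdot e=0$ and $\nu\cdot\omega\ge0$. Indeed, since $m\ge2$, differentiability of $h_i$ requires $\zeta\ne0$ and either $e=0$ or $\zeta\notin\R e$. In the first case take $\nu=\omega$. In the second, $\nu$ is the direction of the part of $\zeta$ orthogonal to $e$. These properties pass to the limit.

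With $\alpha=\|\zeta\|-t(2\|\zeta\|+\sigma)$, the equation $p_z=0$ reads
\[
\alpha\omega=-e+t\sigma\|e\|\nu.
\]
If $e=0$, then $\alpha=0$. If $e\ne0$, the scalar product with $\nu$ gives $\alpha>0$. In both cases $t<1/2$ and, by orthogonality, $\|e\|\le\alpha\le\|\zeta\|$. Since $k_\gamma=z_i+\alpha\omega-t\sigma\|e\|\nu$, the claim follows.

\textit{2) The function $\Theta$ is negative on $\mathcal Z_i$.} Choose $c>0$ such that $(y,k(y))$ lies in no $\overline U_i$ when $\|y\|\le c$. For $x\in\overline U_i$ with $\|y\|\le c$, we then have $\|z-z_i\|<\|k-z_i\|$. So $(z'-k)\cdot(z-k)>0$ for $z'=z_i$ and $z'=z$, and hence on the whole segment. By compactness there is $\sigma_0>0$, independent of $\gamma$, such that this also holds for $z'$ within $\sigma_0(R_i+\delta)$ of the segment. For $\sigma\le\sigma_0$, we get $\Theta<0$ on $\mathcal Z_i\cap\{\|y\|\le c\}$.

On the rest of $\mathcal Z_i$, $\theta$ has a positive lower bound and $(k_\gamma-k)\cdot(z-k)$ is bounded, both independently of $\gamma$ and $\sigma\le\sigma_0$. So $\Theta<0$ there for large $\gamma$.

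\textit{3) Conclusion.} Fix $\gamma$ and $\sigma$. The bound $t<1/2$ keeps $\beta(h_i(x))$ bounded, and $v$ is bounded on $\overline U_i$. Hence $p\cdot f+\lambda V\le\Theta(x)+C\varepsilon$, with $C$ independent of $x$ and $\varepsilon$. Since $\mathcal Z_i$ is compact, this is negative for small $\varepsilon$.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:example}

\subsection{One CLF and Three Outcomes}

Consider $\dot y=y\,\phi(z)$, $\dot z=u\in\R^2$, with $y\in\R$ and $\phi(0)<0$. The function $L=\|x\|^2$ is a CLF with every rate $\lambda<-2\phi(0)$.

If $\phi=z_1^2-z_2^2-1$, the drift is harmonic in $z$. By Theorem~\ref{thm:main}, $L$ and every other CLF can be united with every hole-free set without loss of rate.

If $\phi=-1-e^{-\|z\|^2}$, the maximum principle fails. The CLF $L$ has every rate below $4$, but \eqref{eq:rate} gives $\lambda_*=2$. Rates below $2$ survive every hole-free set, and no rate above $2$ does.

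If $\phi=\|z\|^2-1$, a single ball defeats every controller. Take the ball of radius $2$ centred at $(3,0,0)$. A safe state with $y=3$ has $\|z\|\ge2$, so $\dot y>0$. No safe trajectory leads from $y>3$ to the origin.

\subsection{Mechanical Systems}

The angular velocity of an asymmetric rigid body with torques about two principal axes obeys $\dot y=z_1z_2$, $\dot z=u$ after scaling and feedback. The drift is harmonic in $z$, so every CLF can be united with every hole-free set.

The planar vertical take-off aircraft has $\Gamma=0$, two inputs, and thrust field $Y_1=(-\sin q_3,\cos q_3,0)$. Here $\langle Y_1:Y_1\rangle=0$, so the matrix in Corollary~\ref{cor:mech} is never definite and the same conclusion holds.

For $\dot x=u$ in $\R^n$ with $n\ge2$, or for any bracket generating inputs in such a space, $r=n$ and \eqref{eq:MP} is trivial. Theorem~\ref{thm:multi} with $d=1$ then applies to every CLF of the force-controlled system, and to every compact position obstacle that misses the origin and has connected complement.

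\subsection{Why the CLF Must Be Lowered}

Let $\dot x=u\in\R^2$, $L=\|x\|^2$ and $O=\{1\}\times[-1,1]$, and let $U$ be the open $0.1$-neighbourhood of $O$. At $(1.1,0)\notin U$ we have $L=1.21$. Every safe path from there to the origin passes a point where $L>2$. So no NCLBF that equals $L$ outside $U$ can satisfy $V\ge L$. This excludes $\max(L,B)$ for every $B$, and $L+B$ for every $B\ge0$, although Theorem~\ref{thm:main} shows that an NCLBF exists.

\section{Conclusions}\label{sec:conclusion}

For smooth systems with unconstrained inputs and a CLF, and for hole-free unsafe sets in an adapted chart, local unification always succeeds exactly when the inputs generate at least two directions and the transverse drift obeys the weak maximum principle. When $\partial a/\partial z$ is injective, the obstruction to that principle is a Legendre covector, which can be detected pointwise. The results give no bound on the input needed as the buffer shrinks, and necessity is proved only where the input Lie algebra has constant rank. The trade-off between buffer width and input size, and a criterion at points where the rank changes, remain open.

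\begin{thebibliography}{99}

\bibitem{artstein} Z. Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, pp.~1163--1173, 1983.

\bibitem{sontag} E. D. Sontag, ``A `universal' construction of Artstein's theorem on nonlinear stabilization,'' \emph{Syst. Control Lett.}, vol.~13, pp.~117--123, 1989.

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~3861--3876, 2017.

\bibitem{romdlony} M. Z. Romdlony and B. Jayawardhana, ``Stabilization with guaranteed safety using control Lyapunov--barrier function,'' \emph{Automatica}, vol.~66, pp.~39--47, 2016.

\bibitem{comment} P. Braun and C. M. Kellett, ``Comment on `Stabilization with guaranteed safety using control Lyapunov--barrier function','' \emph{Automatica}, vol.~122, 109225, 2020.

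\bibitem{mestres} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823.

\bibitem{quartz} T. Quartz, M. Fitzsimmons, and J. Liu, ``A converse control Lyapunov theorem for joint safety and stability,'' arXiv:2509.12182.

\bibitem{wang} B. Wang and M. Krsti\'c, ``Construction of control Lyapunov--barrier functions from CLF--CBF pairs,'' arXiv:2609.11746.

\bibitem{clarkestern} F. H. Clarke and R. J. Stern, ``Lyapunov and feedback characterizations of state constrained controllability and stabilization,'' \emph{Syst. Control Lett.}, vol.~54, 2005.

\bibitem{meng} Y. Meng and J. Liu, ``Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation,'' arXiv:2604.00941.

\bibitem{bkz21} P. Braun, C. M. Kellett, and L. Zaccarian, ``Explicit construction of stabilizing robust avoidance controllers for linear systems with drift,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

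\bibitem{berkane} S. Berkane, A. Bisoffi, and D. V. Dimarogonas, ``Obstacle avoidance via hybrid feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.

\bibitem{bkz19} P. Braun, C. M. Kellett, and L. Zaccarian, ``Complete control Lyapunov functions: Stability under state constraints,'' \emph{IFAC-PapersOnLine}, vol.~52, no.~16, 2019.

\bibitem{lan} J. Lan, E. van Henten, P. Groot Koerkamp, and C. Sun, ``Safe stabilization using nonsmooth control Lyapunov barrier function,'' arXiv:2409.13624.

\bibitem{agrachev} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{gromov} M. Gromov, \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{ancona} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~445--471, 1999.

\bibitem{tedrake} R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, ``LQR-trees: Feedback motion planning via sums-of-squares verification,'' \emph{Int. J. Robot. Res.}, vol.~29, 2010.

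\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{rifford} L. Rifford, ``Semiconcave control-Lyapunov functions and stabilizing feedbacks,'' \emph{SIAM J. Control Optim.}, vol.~41, pp.~659--681, 2002.

\bibitem{cannarsa} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{gt} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.

\bibitem{bullo} F. Bullo and A. D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2005.

\end{thebibliography}

\end{document}
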